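\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Sets}{\mathcal P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Consistent dependent servers and the $M/M_D/c$ queue:\\
A characterization without Markovian completion rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bu, Thapa and Zhao showed that labelled completion rates which depend only on the busy set and are consistent under restriction come from independent Poisson shocks. This defines the $M/M_D/c$ queue. We remove the assumption on the rates. Consider an initially empty first-come-first-served queue with Poisson arrivals, a fixed assignment rule, and arbitrarily dependent service times, in which later arrivals do not affect services in progress. If the queue state is a time-homogeneous Markov chain, it has the $M/M_D/c$ law. If only the unlabelled queue length is such a chain, its law is generated by Poisson shocks acting on customer ranks. That law is homogeneous $M/M_D/c$ when, in addition, first services are consistent under restriction and either the servers are homogeneous or assignment is uniform. When completions are caused by an exogenous associated or Cox shock process and every idle server can be selected, the queue length is Markov if and only if the shocks themselves are independent Poisson processes with rates depending only on shock size. This fails for general stationary exchangeable shocks, even when the queue length is that of $M/M/c$. For stable homogeneous systems we also solve the boundary equations in closed form, allowing renewal arrivals.
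\end{abstract}

\section{Introduction}

The $M/M/c$ queue is tractable because its customer count is a Markov chain. Thapa and Zhao~\cite{TZ}, for two servers, and Bu, Thapa and Zhao~\cite{BTZ}, for any number, kept this property while making the servers dependent. In their $M/M_D/c$ queue, every subset of servers has its own Poisson clock, which ends all services in progress in that subset. The residual service times then have a Marshall--Olkin law~\cite{MO}. Could some other form of dependence, perhaps with memory, also give a Markovian queue?

Theorem~4.1 of~\cite{BTZ} answers this within a finite-dimensional class. It assumes that, given the whole labelled history, exactly the servers in $D$ complete at a rate $\delta_D(B)$ depending only on the busy set $B$. Such rates have a Poisson shock representation precisely when they are consistent under restriction:
\begin{equation}\label{eq:BTZ}
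 \delta_D(B)=\sum_{E\subseteq C:\,E\cap B=D}\delta_E(C),
 \qquad \emptyset\ne D\subseteq B\subseteq C .
\end{equation}
Dependence on service ages, earlier completions, or a hidden environment is thus excluded by hypothesis. The authors also point out two limits of the theorem. It needs labelled information, and it does not identify the physical process that causes the completions.

We start instead from arbitrarily dependent service times. Consistency is expressed through laws of completion times, and the Markov property is required only of the observed queue. The closest other result we know is that of Brigo, Mai and Scherer~\cite{BMS}: a lifetime vector is Marshall--Olkin exactly when all its subvectors have time-homogeneous Markov survival indicators. Their hypothesis is also labelled, and their components are never restarted.

Our stationary analysis uses the binomial-moment method of Tak\'acs~\cite{Takacs} for $GI/M/c$. Economou and Kapodistria~\cite{EK} treat a related single-server model with synchronized departures. The contributions are as follows.

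\begin{enumerate}
\item \emph{Characterization from the observed queue.}
Suppose later arrivals do not affect services in progress. Then a Markovian queue state has the $M/M_D/c$ law (Theorem~\ref{thm:state}), and the Markovian queue-length laws are exactly those generated by Poisson shocks on customer ranks. With consistent first services, and either homogeneous servers or uniform assignment, only the homogeneous $M/M_D/c$ laws remain (Theorem~\ref{thm:count}).

\item \emph{Identification of the physical shocks.}
Suppose completions are caused by a point process independent of the arrivals. A Markovian queue state forces this process to be Poisson. If it is associated or Cox, and every idle server can be selected, a Markovian queue length already suffices. Homogeneity of the servers is then part of the conclusion (Theorem~\ref{thm:driver}).

\item \emph{Limits of identification.}
Under uniform assignment, a homogeneous $M/M_D/c$ queue-length law is also produced by stationary, exchangeable, non-Poisson shocks, unless every shock affects all servers (Theorem~\ref{thm:hidden}).

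\item \emph{A closed-form stationary solution.}
For stable homogeneous systems, we replace the boundary recursion of \cite[Corollary~3.2]{BTZ} by explicit sums and allow renewal arrivals (Theorem~\ref{thm:closed}). For Poisson arrivals this extends Erlang's delay formula. It also gives a many-server limit for L\'evy-frailty rates, a direction listed as further work in~\cite{BTZ}.
\end{enumerate}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:char} and~\ref{sec:driver} contain the characterization and identification results. Section~\ref{sec:stationary} derives the stationary formulas.

\section{Model description and consistency conditions}
\label{sec:model}

Let $\I=\{1,\dots,c\}$, $c\ge2$, and let $\Sets$ be the family of its nonempty subsets. The system is empty at time $0$. Customers arrive at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda>0$, and carry i.i.d.\ marks independent of these times. They enter service in order of arrival, are never preempted, and wait only when all servers are busy.

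A customer entering service uses its mark to choose server $i$ from the idle set $E$, with a fixed probability $p_i(E)$. Simultaneous entrants choose one after another. The rule is \emph{uniform} if $p_i(E)=1/|E|$, and \emph{fully supported} if $p_i(E)>0$ for all $i\in E$.

A \emph{service process} is any sequence of service durations in $(0,\infty)$ defined on the same probability space. Let $X(t)$ be the number of customers present. The \emph{queue state} $Y(t)$ is the busy set if $X(t)<c$, and equals $X(t)$ otherwise. We identify $\emptyset$ with $0$ and $\I$ with $c$. Both processes are right-continuous. Throughout, \emph{Markov} means time-homogeneous Markov in the process's own filtration, and $q(\cdot,\cdot)$ denotes the transition rates on the states that the process visits.

\subsection{Consistency without rates}

Let $T(t)=(T_i(t))$ be the completion times of the services in progress at time $t$, indexed by the busy servers. We use two conditions.

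\begin{description}
\item[(C1)] For every $t\ge0$, the marked arrivals after $t$ are independent of the triple formed by the marked arrivals up to $t$, the path of $Y$ up to $t$, and $T(t)$.

\item[(C2)] For $B\in\Sets$ and start times $s\in(0,\infty)^B$, there are laws $P_s$ for completion times $(T_i)_{i\in B}$, measurable in $s$, such that the marginal of $P_s$ on a nonempty $B'\subseteq B$ is $P_{s|_{B'}}$. These laws govern the first services, in the following sense. For $n\le c$, let $\iota_1,\dots,\iota_n$ be the servers that the first $n$ marks select if nobody departs, and put $s_{\iota_j}=a_j$. Given exactly $n$ arrivals in $(0,t]$, with their times and marks, the probability that nobody departs by $a_n$ and the busy set at $t$ is $D$ equals
\[
 P_s\bigl(\min\nolimits_iT_i>a_n,\ \{i:T_i>t\}=D\bigr).
\]
\end{description}

Condition (C1) says that later arrivals do not affect services in progress. It resembles the assumption behind the distributional form of Little's law~\cite{HN}. Condition (C2) says that the joint law of the first services of some servers does not depend on which other servers are started. Under (C2), we call the servers \emph{homogeneous} if the family $(P_s)$ is invariant under relabelling.

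\begin{example}[Arbitrary shared randomness]\label{ex:local}
Let $\xi$ be any random element independent of the marked arrivals. Suppose the $k$th completion time of server $i$ is a function of $\xi$, $i$, and the first $k$ service start times at that server. The path of $Y$ up to $t$ and $T(t)$ are then functions of $\xi$ and the marked arrivals up to $t$, so (C1) holds. Condition (C2) holds with $P_s$ the law of the first completion times for start times $s$. This covers $M/G/c$, arrays of service times indexed by server with any joint law, and servers whose speeds follow a common random environment.
\end{example}

\paragraph{Shock-driven queues.}
A \emph{shock process} is a marked point process $\Phi=(\tau_k,A_k)_{k\ge1}$, independent of the marked arrivals, with $0<\tau_1<\tau_2<\cdots\to\infty$ and $A_k\in\Sets$. We require each server to belong to infinitely many $A_k$. A service at server $i$ ends at the first later $\tau_k$ with $i\in A_k$. This is a multiserver form of autonomous service~\cite{Borovkov} and a special case of Example~\ref{ex:local}.

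Let $N_A$ count the shocks of type $A$. The $M/M_D/c$ queue is the case in which the $N_A$ are independent Poisson processes with constant rates $\mu_A$. Its state $Y$ is Markov \cite[Theorem~3.1]{BTZ}. It is homogeneous when $\mu_A=\mu_{(|A|)}$, and then $X$ is Markov as well.

In the homogeneous case, put $R_\ell=\binom c\ell\mu_{(\ell)}$. Shocks meet a given set of $m$ servers at rate
\begin{equation}\label{eq:Sigma}
 \Sigma_m=\sum_{\ell=1}^cR_\ell\left[1-\binom{c-\ell}{m}\Big/\binom cm\right].
\end{equation}
Counting the $m$-sets of busy servers that a shock breaks up gives
\begin{equation}\label{eq:eigen}
 \sum_{\ell=1}^nq(n,n-\ell)\left[\binom nm-\binom{n-\ell}m\right]
 =\Sigma_m\binom nm,\qquad 0\le m,n\le c.
\end{equation}

\subsection{Closely spaced arrivals}

We compare the rates at different states by conditioning on several arrivals in a short interval.

\begin{lemma}\label{lem:quick}
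Assume \textup{(C1)}, and suppose that $Z\in\{X,Y\}$ is Markov.
\begin{enumerate}
\item[(i)] The upward jumps of $Z$ are the arrivals, and have total rate $\lambda$ in every state. For $Z=Y$, the rate from $B$ to $B\cup\{i\}$ is $\lambda p_i(\I\setminus B)$. Given no arrivals in an interval, $Z$ evolves there with its upward rates deleted.
\item[(ii)] Let $H$ be an event of positive probability, determined by $Z$ on $[0,t]$, on which $Z(t)=z$. Given $H$ and exactly $k$ arrivals in $(t,t+\varepsilon]$, the probability of a departure in $(t,t+\varepsilon]$ is $O(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every departure time is a coordinate of $T(t)$ for some earlier rational $t$. By (C1), it almost surely differs from all arrival times. The first jump after $t$ occurs at the smaller of the next arrival time and $\min_iT_i(t)>t$. Since that arrival and its mark are independent of $(Z(t),T(t))$, the upward rates are as stated. The last assertion of (i) holds because their total is the same in every state.

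For (ii), let $C$ be the largest total downward rate among the finitely many states reached from $z$ by at most $k$ upward jumps. Given $H$, the probability of exactly $k$ jumps in $(t,t+\varepsilon]$, all upward, is at least $e^{-C\varepsilon}e^{-\lambda\varepsilon}(\lambda\varepsilon)^k/k!$. By (C1), the probability of exactly $k$ arrivals is $e^{-\lambda\varepsilon}(\lambda\varepsilon)^k/k!$.
\end{proof}

Each state has finitely many successors. Hence, from a fixed state, two or more jumps within time $h$ have probability $O(h^2)$.

\section{A Markovian characterization from the observed queue}
\label{sec:char}

\subsection{Markovian queue state}

\begin{theorem}[Shock representation of the queue state]\label{thm:state}
For a service process satisfying \textup{(C1)} and any fixed assignment rule, $Y$ is Markov if and only if it has the law of the state process of an $M/M_D/c$ queue with that rule. The shock rates are unique: $\mu_A=q(c,\I\setminus A)$.
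\end{theorem}

\begin{proof}
Sufficiency and uniqueness follow from the generator of the $M/M_D/c$ queue. Suppose $Y$ is Markov, and put $\mu_A=q(c,\I\setminus A)$ and $\Sigma=\sum_A\mu_A$. Lemma~\ref{lem:quick} identifies the upward rates.

\emph{States with idle servers.}
Let $B\subsetneq\I$ satisfy $\Prob(Y(t)=B)>0$, and put $D_h=\{i\in B:T_i(t)\le t+h\}$. For $\emptyset\ne D\subseteq B$,
\[
 \Prob(D_h=D\mid Y(t)=B)=q(B,B\setminus D)h+O(h^2).
\]
By (C1), the left side is unchanged if we also condition on exactly $c-|B|$ arrivals in $(t,t+\varepsilon]$, where $\varepsilon<h$. By Lemma~\ref{lem:quick}(ii), requiring no departure in that interval changes it by $O(\varepsilon)$. The resulting conditioning event is determined by $Y$ and implies $Y(t+\varepsilon)=c$. The Markov property shows that the left side also equals
\[
 (h-\varepsilon)\sum_{A:\,A\cap B=D}\mu_A+O(h^2)+O(\varepsilon).
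\]
Let $\varepsilon\downarrow0$, divide by $h$, and let $h\downarrow0$. This gives $q(B,B\setminus D)=\sum_{A:\,A\cap B=D}\mu_A$.

\emph{States with waiting customers.}
Given $Y(t)=c$, let $V=\min_iT_i(t)-t$, and let $A^*$ be the set attaining the minimum. The first jump of $Y$ occurs at $t+u$ and leads to $\I\setminus A$ with density $\mu_Ae^{-(\lambda+\Sigma)u}$. By (C1),
\[
 \Prob(V\in du,\ A^*=A\mid Y(t)=c)=\mu_Ae^{-\Sigma u}\,du .
\]
For $n>c$, condition further on $V>1$ and on exactly $n-c$ arrivals in $(t,t+1]$. This event is determined by $Y$ and implies $Y(t+1)=n$. By (C1), the pair $(V-1,A^*)$ again has the displayed law. It is independent of the marks of the waiting customers and of the arrivals after $t+1$. So the first jump from $n$, including the refill, has the same law as in the $M/M_D/c$ queue.

\emph{Positive marginal rates.}
Suppose $\sum_{A\ni i}\mu_A=0$. Given $Y(t)=c$ and no arrival in $(t,t+h]$, the rates just found keep server $i$ busy throughout, so $T_i(t)>t+h$. By (C1) this holds without the conditioning on arrivals, for every $h$. That contradicts the finiteness of service durations. Thus the $\mu_A$ define an $M/M_D/c$ queue, whose generator agrees with that of $Y$ on all visited states.
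\end{proof}

\begin{remark}[The earlier characterization]
A mechanism with rates satisfying \eqref{eq:BTZ} has a Markovian queue state. It also satisfies (C1). Indeed, the set $B'$ of servers still working on the service they held at time $t$ loses the subset $D$ at rate $\delta_D(B')$, whatever happens elsewhere. Since $\delta_D(B)=q(B,B\setminus D)$, Theorem~\ref{thm:state} recovers the representation in \cite[Theorem~4.1]{BTZ} on all visited busy sets. The counterexample in \cite[Remark~4.1]{BTZ} shows that (C1) cannot be omitted.
\end{remark}

\subsection{Markovian queue length}

Rank the customers present by arrival time, giving the oldest rank $1$. Those of rank at most $c$ are in service. A \emph{rank-shock queue} is driven by independent Poisson processes of rates $\mu_A$, $A\in\Sets$, with $\sum_{A\ni1}\mu_A>0$. A shock of type $A$ removes the customers whose current ranks lie in $A$. Such a queue satisfies (C1), and its queue length is Markov.

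\begin{theorem}[Shock representation of the queue length]\label{thm:count}
Consider a service process satisfying \textup{(C1)}, with any fixed assignment rule.
\begin{enumerate}
\item[(i)] $X$ is Markov if and only if it has the law of the queue length of a rank-shock queue.
\item[(ii)] Suppose also that \textup{(C2)} holds, and that the servers are homogeneous or the rule is uniform. Then $X$ is Markov if and only if it has the law of the queue length of a homogeneous $M/M_D/c$ queue. The rates are unique: $\mu_{(\ell)}=q(c,c-\ell)/\binom c\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only necessity needs proof. Suppose $X$ is Markov, and write $Q_n(\ell)=\sum_{j\ge\ell}q(n,n-j)$ for $\ell\ge1$.

\emph{Comparison of adjacent states.}
Given $X(t)=n$, let $K$ be the number of services in progress at $t$ that end by $t+h$. Then $K\ge\ell$ with probability $Q_n(\ell)h+O(h^2)$. Now condition also on exactly one arrival and no departure in $(t,t+\varepsilon]$. By (C1) and Lemma~\ref{lem:quick}, this changes the law of $K$ by $O(\varepsilon)$, and the chain restarts from $n+1$.

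Let $K'$ count the departures in $(t+\varepsilon,t+h]$. Unless this interval contains two or more jumps, we have $K\le K'\le K+1$, with $K'=K$ if $n\ge c$. Letting $\varepsilon\downarrow0$ and then $h\downarrow0$ gives
\begin{equation}\label{eq:interlace}
 Q_{n+1}(\ell+1)\le Q_n(\ell)\le Q_{n+1}(\ell),
 \qquad Q_n=Q_c\quad(n\ge c).
\end{equation}
Moreover $Q_1(1)>0$, by the last step in the proof of Theorem~\ref{thm:state}.

\emph{Construction of the rank shocks.}
For $0<u\le Q_c(1)$, put $k_n(u)=\#\{\ell\ge1:u\le Q_n(\ell)\}$. Then $k_0(u)=0$ and $k_c(u)\ge1$, and \eqref{eq:interlace} gives $k_n(u)-k_{n-1}(u)\in\{0,1\}$. Define
\[
 A(u)=\{n\in\I:k_n(u)>k_{n-1}(u)\},\qquad
 \mu_A=\operatorname{Leb}\{u:A(u)=A\}.
\]
Since $|A(u)\cap\{1,\dots,n\}|=k_n(u)$, these rank shocks remove at least $\ell$ of $n$ customers at rate $Q_n(\ell)$. This proves (i).

\emph{Binomial moments.}
Under the hypotheses of (ii), fix $t>0$ and $1\le m\le n\le c$. Let $F_m(x_1,\dots,x_m)$ be the average of $P_s(\min_iT_i>t)$ over all injections $\iota:\{1,\dots,m\}\to\I$, where $s_{\iota(j)}=x_j$. This function is symmetric. Let $f_m(\varepsilon)$ be its mean when the $x_j$ are independent and uniform on $(0,\varepsilon)$.

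Condition on the event $H_\varepsilon$ that there are exactly $n$ arrivals in $(0,\varepsilon]$ and none in $(\varepsilon,t]$. Take $\iota_j$ and $s$ as in (C2). For $J\subseteq\{1,\dots,n\}$ with $|J|=m$, the average over the marks of
\[
 P_s(T_{\iota_j}>t\text{ for all }j\in J)
\]
is $F_m(a_j:j\in J)$. To see this, first restrict $P_s$ to the servers $\iota_j$, $j\in J$. For homogeneous servers, all injections give the same value. For the uniform rule, $(\iota_j)_{j\in J}$ is a uniform injection.

The unordered arrival times are independent and uniform on $(0,\varepsilon)$. So $N=\#\{i:T_i>t\}$, sampled from $P_s$, satisfies $\E\binom Nm=\binom nmf_m(\varepsilon)$. By (C2), the total variation distance between the laws of $N$ and $X(t)$ is at most the conditional probability of a departure by time $a_n$. This is $O(\varepsilon)$ by (C1) and Lemma~\ref{lem:quick}(ii). Therefore
\[
 \E\left[\binom{X(t)}m\Bigm|H_\varepsilon\right]
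 =\binom nmf_m(\varepsilon)+O(\varepsilon).
\]
Let $X^\circ$ be the chain obtained by deleting the upward rates of $X$. By Lemma~\ref{lem:quick}, the left side tends to $\E_n\binom{X^\circ(t)}m$. The case $n=m$ shows that $f_m(\varepsilon)\to e^{-Q_m(1)t}$. Hence
\begin{equation}\label{eq:moments}
 \E_n\binom{X^\circ(t)}m=\binom nme^{-Q_m(1)t},\qquad 1\le m\le n\le c.
\end{equation}

\emph{Recovery of the homogeneous rates.}
Differentiating \eqref{eq:moments} at $t=0$ gives \eqref{eq:eigen} with $Q_m(1)$ in place of $\Sigma_m$. Its case $n=c$ says that $Q_m(1)$ equals \eqref{eq:Sigma} for $R_\ell=q(c,c-\ell)$. The functions $n\mapsto\binom nm$, $0\le m\le c$, form a basis on $\{0,\dots,c\}$. Thus the downward rates at every $n\le c$ are those of the homogeneous queue with these $R_\ell$. The states $n>c$ are covered by \eqref{eq:interlace}.
\end{proof}

\begin{remark}[Role of (C2)]
The rank-shock queue with $c=2$, $\mu_{\{1\}}=2$, $\mu_{\{2\}}=1$, $\mu_{\{1,2\}}=0$ and uniform assignment satisfies (C1). Its queue length is a birth--death chain with death rates $2,3,3,\dots$, which is not $M/M/2$. So (C2) cannot be omitted from part~(ii). Example~\ref{ex:three} shows the same for the symmetry hypothesis.
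\end{remark}

\section{Identification of the shock process}
\label{sec:driver}

The preceding theorems identify the law of the observed queue. For a shock-driven queue we now identify the law of $\Phi$ itself, including the shocks that reach only idle servers. Call $(\tau_k,|A_k|)_{k\ge1}$ the \emph{size process}.

\subsection{Recovering the shocks from the queue}

\begin{lemma}[Identifiability]\label{lem:identify}
Fix $\lambda$. If two shock-driven queues have the same law of $Y$, their shock processes have the same law. If two queues, each either shock-driven or rank-shock, have the same law of $X$, their size processes have the same law.
\end{lemma}

\begin{proof}
Fix $t>0$. For $M>0$ define
\[
 L_M=\exp\left\{\int_0^t\bigl(\lambda-M\mathbf1_{\{X(u)<c\}}\bigr)\,du\right\}
 \prod_{a_n\le t}\frac M\lambda\mathbf1_{\{X(a_n-)<c\}} .
\]
This is a function of the path of $X$ on $[0,t]$. Given $\Phi$, the arrivals are Poisson, and $M\mathbf1_{\{X(u-)<c\}}$ is bounded and predictable. We apply the change-of-intensity theorem \cite[Chapters~VI and~VIII]{Bremaud} conditionally on $\Phi$. It gives $\E[L_M\mid\Phi]=1$, and shows that under $L_M\,d\Prob$ the arrivals have intensity $M\mathbf1_{\{X(u-)<c\}}$ on $[0,t]$. In particular, the law of $\Phi$ is unchanged.

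Under the new measure, $X\le c$ on $[0,t]$. Put $\tau_0=0$. Given $\Phi$, the probability that a shock at $\tau_k\le t$ finds an idle server is at most the probability that a sum of $c$ independent exponentials of rate $M$ exceeds $\tau_k-\tau_{k-1}$. So, with probability tending to one as $M\to\infty$, every shock in $(0,t]$ finds the system in state $c$.

Let $\Phi^Y$ list the downward jumps of $Y$ in $(0,t]$, each marked by the idle set just after it. On the event just described, $\Phi^Y=\Phi|_{(0,t]}$. Thus, for bounded measurable $f$,
\[
 \E f(\Phi|_{(0,t]})=\lim_{M\to\infty}\E\bigl[L_Mf(\Phi^Y)\bigr].
\]
The right side depends only on the law of $Y$. For the second assertion, use the downward jumps of $X$ marked by their sizes. In both kinds of queue, a type-$A$ shock in state $c$ removes $|A|$ customers.
\end{proof}

The process $\Phi$ is \emph{associated} if $\Cov(f,g)\ge0$ for all square-integrable nondecreasing functions $f,g$ of finitely many counts $N_A(s,u]$. This is a standard notion of positive dependence. It is \emph{Cox} if there are random locally finite diffuse measures $\Lambda_A$, with any joint law, given which the $N_A$ are independent Poisson processes with these mean measures. Poisson shocks belong to both classes. Neither class requires stationarity or symmetry.

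\begin{theorem}[Identification of the physical shocks]\label{thm:driver}
Consider a shock-driven queue.
\begin{enumerate}
\item[(i)] For any fixed assignment rule, $Y$ is Markov if and only if the $N_A$ are independent Poisson processes with constant rates.
\item[(ii)] Suppose $\Phi$ is associated or Cox, and the rule is fully supported. Then $X$ is Markov if and only if the $N_A$ are independent Poisson processes with constant rates depending only on $|A|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency was recalled in Section~\ref{sec:model}. Necessity in (i) follows from Theorem~\ref{thm:state} and Lemma~\ref{lem:identify}. For (ii), suppose $X$ is Markov. By Theorem~\ref{thm:count}(i) and Lemma~\ref{lem:identify}, the total count $N=\sum_AN_A$ is a Poisson process of rate $\Sigma=Q_c(1)$.

\emph{Reduction to the Cox case.}
Let $\Phi$ be associated. We use a block form of the fact that uncorrelated associated variables are independent~\cite{NW}. Let $V$ collect the counts of all types over a finite partition of $(0,s]$ into intervals, and define $W$ likewise on $(s,u]$. Their coordinate sums $|V|=N(0,s]$ and $|W|=N(s,u]$ are uncorrelated. If $f$ and $g$ are bounded and $1$-Lipschitz in the $\ell^1$ norm, then $|V|\pm f(V)$ and $|W|\pm g(W)$ are nondecreasing. Hence
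\[
 0\le\Cov(|V|+f,|W|+g)+\Cov(|V|-f,|W|-g)=2\Cov(f,g).
\]
Replacing $g$ by $-g$ gives $\Cov(f,g)=0$, so $V$ and $W$ are independent. Thus $\Phi$ has independent increments. A marked point process with independent increments and no fixed atoms is Poisson \cite[Theorem~12.10]{Kallenberg}. So $\Phi$ is Cox, with deterministic $\Lambda_A$.

\emph{The total directing measure.}
Now let $\Phi$ be Cox, and put $\Lambda=\sum_A\Lambda_A$. For a bounded interval $J$,
\[
 \E N(J)=\E\Lambda(J),\qquad
 \operatorname{Var}N(J)=\E\Lambda(J)+\operatorname{Var}\Lambda(J).
\]
Since $N$ is Poisson, $\Lambda(du)=\Sigma\,du$ almost surely.

\emph{The individual directing measures.}
For $B\subseteq\I$, put $\Gamma_B=\sum_{A\cap B\ne\emptyset}\Lambda_A$. Fix $1\le m\le c$, and let $B_m$ be the set of servers that the first $m$ marks select if nobody departs. We may take $B_m$ independent of the $\Lambda_A$. Because the rule is fully supported, it equals each $m$-set with positive probability.

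Condition on no arrival in $(0,s]$, exactly $m$ in $(s,s+\varepsilon]$, and none in $(s+\varepsilon,u]$. By Lemma~\ref{lem:quick}, the conditional probability of $X(u)=m$ tends to $e^{-Q_m(1)(u-s)}$ as $\varepsilon\downarrow0$. It also tends to the probability that no shock in $(s,u]$ meets $B_m$. Therefore
\begin{equation}\label{eq:laplace}
 \E e^{-\Gamma_{B_m}(s,u]}=e^{-Q_m(1)(u-s)},\qquad 0\le s<u.
\end{equation}
Since $0\le\Gamma_{B_m}(s,u]\le\Sigma(u-s)$, expanding both sides gives
\[
 \E\Gamma_{B_m}(s,u]=Q_m(1)(u-s)+O\bigl((u-s)^2\bigr),
\]
uniformly in $s$. Summing over fine partitions removes the error term. So \eqref{eq:laplace} is a case of equality in Jensen's inequality, and $\Gamma_{B_m}(s,u]$ is almost surely constant. It follows that $\Gamma_B(du)=Q_{|B|}(1)\,du$ almost surely, for every $B$. Inclusion--exclusion gives
\[
 \Lambda_A=-\sum_{D\subseteq A}(-1)^{|D|}\,\Gamma_{(\I\setminus A)\cup D}.
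\]
This is a deterministic multiple of Lebesgue measure, with a coefficient depending only on $|A|$.
\end{proof}

\subsection{Dependence that the queue length cannot detect}

Stationarity and symmetry cannot replace the association or Cox hypothesis. Call $\Phi$ \emph{exchangeable} if its law is invariant under relabelling of the servers. The next theorem is in the spirit of Jacod's dependent Poisson processes with a Poisson sum~\cite{Jacod}. Here the law of the whole queue-length process must be preserved.

\begin{theorem}[Hidden dependence]\label{thm:hidden}
Consider a homogeneous $M/M_D/c$ queue with uniform assignment. If $\mu_{(\ell)}>0$ for some $\ell<c$, there is a stationary, exchangeable, non-Poisson shock process that gives the same law of $X$ for every $\lambda$. If $\mu_{(\ell)}=0$ for all $\ell<c$, every shock process giving the same law of $X$ has the original Poisson law.
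\end{theorem}

\begin{proof}
The last assertion follows from Lemma~\ref{lem:identify}, since all shocks must have size $c$. Assume now that $\mu_{(\ell)}>0$ for some $\ell<c$.

\emph{The perturbation.}
Extend the Poisson shocks to the real line, and regard the system as empty at negative times. Realize uniform assignment by giving each customer an independent uniform preference order on the servers.

Fix $v\in[0,1)$ and consider the windows $(v+j,v+j+1]$, $j\in\mathbb Z$. Put $e(A)=\mathbf1_{\{1\in A\}}-\mathbf1_{\{2\in A\}}$. Call $A$ \emph{admissible} if $A=\{1\}$, $A=\{2\}$, or $A\supseteq\{1,2\}$. If window $j$ contains exactly three shocks $(t_1,A_1),(t_2,A_2),(t_3,A_3)$, in time order, and $A_2$ is admissible, set
\[
 \eta_j=e(A_1)\,e(A_3)\,\sgn(2t_2-t_1-t_3).
\]
Otherwise set $\eta_j=0$. The reflection $t_2\mapsto t_1+t_3-t_2$ preserves the Poisson law and changes the sign of $\eta_j$, so $\E\eta_j=0$. Among the sets of size $\ell$, some are admissible and some have $e(A)\ne0$. Hence $\Prob(\eta_j\ne0)>0$.

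Let $\Prob_v$ make the windows independent, with density $1+\eta_j$ in window $j$ relative to the Poisson law. We claim that $X$ has the same law under $\Prob_v$ as under $\Prob$. Let $G$ be a bounded function of $X$ on a bounded time interval. After expanding the finite product of the relevant densities, it suffices to show that
\begin{equation}\label{eq:orth}
 \E\Bigl[G\prod_{k\in J}\eta_k\Bigr]=0
 \qquad\text{for every finite nonempty }J\subset\mathbb Z .
\end{equation}
Fix $j\in J$, and let $t_1<t_2<t_3$ be the first three shock times after $v+j$. Let $\theta$ be the first time, at or after $t_1$, at which servers $1$ and $2$ are both busy or both idle. We split the expectation in \eqref{eq:orth} into two parts.

\emph{The part $\theta<t_3$.}
Exchange labels $1$ and $2$ in all shocks after $\theta$ and in all preference orders not yet used at $\theta$. Since $\theta$ is a stopping time, this preserves $\Prob$. The state $Y(\theta)$ is invariant under the exchange, so the path of $X$ is unchanged, as are $\theta$ and the shock times.

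The exchange preserves admissibility and the event $\{\eta_j\ne0\}$. On that event $\theta$ lies in window $j$, and earlier windows are untouched. In a later window both factors $e(\cdot)$ change sign, so $\eta_k$ is unchanged. In window $j$ only $e(A_3)$ changes sign. The integrand therefore changes sign, and this part is zero.

\emph{The part $\theta\ge t_3$.}
We may assume $\eta_j\ne0$. Exactly one of servers $1,2$ is busy at each time in $[t_1,t_3)$, so nobody waits during that interval. A shock reaching the busy one would leave both idle. Hence the same server is busy throughout, and $A_2$ does not contain it. Being admissible, $A_2$ is the singleton of the idle server.

Moving $t_2$ within $(t_1,t_3)$ therefore leaves the entire path of $Y$ unchanged. The reflection of $t_2$ thus preserves the event under consideration, $G$, and every $\eta_k$ with $k\ne j$. It changes the sign of $\eta_j$, so this part is zero too. This proves \eqref{eq:orth}.

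\emph{Stationarity and exchangeability.}
Choose $v$ uniformly and apply an independent uniform permutation to the server labels. The resulting shock process is stationary and exchangeable. It gives the same law of $X$, because the assignment rule is symmetric.

Suppose it were Poisson. Its rates would be constant and depend only on shock size, so by Lemma~\ref{lem:identify} its law would be the original one. That law is ergodic under the unit time shift. It cannot be a mixture of laws that are invariant under this shift and all different from it, which is what we have constructed.
\end{proof}

In particular, dependent servers can reproduce the $M/M/c$ queue-length process exactly. By Theorem~\ref{thm:driver}(i), their labelled state $Y$ is not Markov. If symmetry is dropped as well, even the law of $X$ can leave the homogeneous $M/M_D/c$ family.

\begin{example}[Three servers with a biased rule]\label{ex:three}
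Let $c=3$. Shocks occur at Poisson times of rate one, and each affects all servers but one. The spared servers form an independent Markov chain with transition matrix
\[
 P=\frac1{20}\begin{pmatrix}6&4&10\\5&6&9\\2&12&6\end{pmatrix}.
\]
Assign customers with probabilities $p=(\frac12,\frac13,\frac16)$ when all servers are idle, and uniformly otherwise. Note that $P_{ii}=\sum_jP_{ij}p_j=\frac3{10}$ for every $i$.

Condition on the past of $X$ and of $\Phi$, and suppose $X\in\{1,2\}$. The server that has been busy longest is either the one spared by the last shock, or was chosen afterwards with law $p$. In both cases the next shock spares it with probability $\frac3{10}$. A second busy server is uniform among the other two, and so is spared with probability $\frac7{20}$. Hence $X$ is Markov, with downward rates
\[
 q(1,0)=\tfrac7{10},\qquad q(2,1)=\tfrac{13}{20},\qquad
 q(2,0)=\tfrac7{20},\qquad q(n,n-2)=1\quad(n\ge3).
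\]
A homogeneous $M/M_D/3$ queue with these rates at state $3$ has $q(1,0)=\frac23$. Yet (C1) and (C2) hold here, and the rule is fully supported.
\end{example}

\begin{remark}[Role of full support]
Take $c=2$, Poisson shocks with $\mu_{\{1\}}=0$ and $\mu_{\{2\}}=\mu_{\{1,2\}}=1$, and always select the idle server of smallest index. The busy set $\{2\}$ never occurs, so $X$ is Markov although the servers are heterogeneous. Full support therefore cannot be omitted from Theorem~\ref{thm:driver}(ii).
\end{remark}

\section{A closed-form stationary solution}
\label{sec:stationary}

We now solve the homogeneous model singled out above. In this section the shocks are Poisson with rates $\mu_{(|A|)}$. The arrivals form an independent renewal process with generic interarrival time $U>0$ of mean $1/\lambda$. We assume $0<\lambda<\Theta=\sum_\ell\ell R_\ell$.

\subsection{Renewal arrivals}

Let $C(u)=\sum_A|A|N_A(0,u]$. The generating function of $C(U)$ is positive at $0$ and has derivative $\Theta/\lambda>1$ at $1$. It therefore has a unique fixed point $r\in(0,1)$, which satisfies
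\begin{equation}\label{eq:root}
 r=\E e^{-\vartheta U},\qquad \vartheta=\sum_{\ell=1}^cR_\ell(1-r^\ell).
\end{equation}
For $1\le k\le c$, define
\begin{gather*}
 \phi_k=\E e^{-\Sigma_kU},\qquad
 g_k=\E\int_0^Ue^{-\vartheta u-\Sigma_k(U-u)}\,du,\\
 h_k=(1-r)\sum_{\ell=1}^cR_\ell\sum_{j=0}^{\ell-1}r^j\binom{c-\ell+j}k,\qquad
 \gamma_k=\frac1r\left[(1-r)\binom ck-\frac{h_kg_k}{\phi_k}\right].
\end{gather*}
When $\vartheta\ne\Sigma_k$, we have $g_k=(\phi_k-r)/(\vartheta-\Sigma_k)$. Finally, put
\begin{equation}\label{eq:bk}
 b_k=\sum_{j=k+1}^c\gamma_j\prod_{i=k+1}^{j-1}\frac{1-\phi_i}{\phi_i},
 \qquad 0\le k\le c-1.
\end{equation}

\begin{theorem}[Stationary probabilities]\label{thm:closed}
For homogeneous Poisson shocks and renewal arrivals with $\lambda<\Theta$, the number of customers found by an arrival has the unique stationary distribution
\begin{equation}\label{eq:pi}
 \pi_n=\frac1{1+b_0}
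 \begin{cases}
 \displaystyle\sum_{k=n}^{c-1}(-1)^{k-n}\binom knb_k,&0\le n<c,\\[3mm]
 (1-r)r^{n-c},&n\ge c.
 \end{cases}
\end{equation}
The delay probability is $P_{\rm full}=1/(1+b_0)$, and the stationary waiting time satisfies $\Prob(W_q>t)=P_{\rm full}e^{-\vartheta t}$.
\end{theorem}

\begin{proof}
Let $w$ be the vector in \eqref{eq:pi} without the factor $1/(1+b_0)$. We show that $w$, viewed as a summable signed measure, is invariant for the chain observed just before arrivals. Binomial inversion gives $\sum_{n<c}\binom nkw_n=b_k$. Since $h_c=0$, we have $w_{c-1}=\gamma_c=(1-r)/r$.

\emph{The tail.}
Just after an arrival, the mass at $n\ge c$ is $w_{n-1}=w_n/r$. After a further time $u$ without arrivals, it is
\[
 r^{-1}w_n\,\E r^{C(u)}=r^{-1}w_ne^{-\vartheta u}.
\]
Averaging over $u=U$ returns $w_n$, by \eqref{eq:root}.

\emph{The boundary.}
For $1\le k<c$, let $m_k(u)$ be the $k$th binomial moment of the mass on $\{0,\dots,c-1\}$ at that time $u$. Pascal's identity gives
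\[
 m_k(0)=b_k+b_{k-1}-\binom ck\frac{1-r}r .
\]
By \eqref{eq:eigen}, transitions within the boundary contribute $-\Sigma_km_k$ to the derivative. Mass enters the boundary through jumps from $c+j$ to $c+j-\ell$ with $j<\ell$. Thus
\[
 m_k'(u)=-\Sigma_km_k(u)+r^{-1}h_ke^{-\vartheta u}.
\]
Solving and averaging over $U$ gives
\[
 \E m_k(U)=\phi_km_k(0)+r^{-1}h_kg_k=\phi_k(b_k+b_{k-1}-\gamma_k)=b_k,
\]
because \eqref{eq:bk} implies $b_{k-1}=\gamma_k+b_k(1-\phi_k)/\phi_k$. The moment of order $0$ is preserved by conservation of total mass. These $c$ moments determine the boundary masses, so $w$ is invariant.

\emph{Normalization and waiting time.}
The chain is irreducible, since from each $n$ it can move to $n+1$ and to $0$. The vector $|w|$ is bounded above by its image under the transition matrix and has the same finite mass, so it is invariant too. Hence the chain is positive recurrent. The positive and negative parts of $w$ are invariant, so $w$ is a multiple of the stationary law. As $w$ has tail mass $1$ and boundary mass $b_0$, this proves \eqref{eq:pi}.

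A delayed customer has position $j$ in the line with probability $(1-r)r^{j-1}$. As in \cite[Theorem~6.1]{BTZ}, it is still waiting after time $t$ with probability $\E r^{C(t)}=e^{-\vartheta t}$.
\end{proof}

\subsection{Poisson arrivals and a many-server limit}

\begin{corollary}[Erlang's delay formula for dependent servers]\label{cor:erlang}
If the arrivals in Theorem~\ref{thm:closed} are Poisson, then
\begin{equation}\label{eq:erlang}
 \frac1{P_{\rm full}}
 =1+\sum_{k=1}^c\binom ck\beta_k\frac{\Sigma_1\cdots\Sigma_{k-1}}{\lambda^k},
\end{equation}
where
\begin{equation}\label{eq:beta}
 \beta_k=(1-r)\sum_{\ell=1}^cR_\ell\sum_{j=0}^{\ell-1}r^j
 \left[1-\binom{c-\ell+j}k\Big/\binom ck\right]\in(0,\vartheta].
\end{equation}
\end{corollary}

\begin{proof}
Here $\phi_k=\lambda/(\lambda+\Sigma_k)$, $r=\lambda/(\lambda+\vartheta)$, and $g_k=r\phi_k/\lambda$. So $\lambda\gamma_k=\vartheta\binom ck-h_k=\binom ck\beta_k$. Substitute in \eqref{eq:bk}.
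\end{proof}

For independent servers of rate $\mu$, we have $\Sigma_k=k\mu$ and $\beta_k=(1-r)k\mu$, and \eqref{eq:erlang} is Erlang's formula. For $c=3$ and $\lambda=2.4$, the rates $(R_1,R_2,R_3)=(1.5,0.75,0)$ and $(2.25,0,0.25)$ give $P_{\rm full}\approx0.66799$ and $0.67047$. These agree with \cite[Table~1]{BTZ}.

To let $c$ grow, take the L\'evy-frailty rates of Mai and Scherer~\cite{MS}:
\begin{equation}\label{eq:frailty}
 \mu_{(\ell)}=d\,\mathbf1_{\{\ell=1\}}+\int x^\ell(1-x)^{c-\ell}\,\Pi(dx).
\end{equation}
Here $d\ge0$, and $\Pi$ is a nonzero measure on $(0,1]$ with $\int x\,\Pi(dx)<\infty$. For every $c\ge k$,
\[
 \Sigma_k=\Psi(k):=dk+\int\bigl[1-(1-x)^k\bigr]\,\Pi(dx).
\]

\begin{corollary}[Many-server limit]\label{cor:limit}
Take the rates \eqref{eq:frailty} and Poisson arrivals of rate $\lambda=\alpha c$, where $d<\alpha<\Psi(1)$. Let $\sigma$ be the unique positive solution of $(\alpha-d)\sigma=\int(1-e^{-\sigma x})\,\Pi(dx)$. Then
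\[
 \lim_{c\to\infty}\frac1{P_{\rm full}}
 =1+\sum_{k=1}^\infty\frac{\Psi(1)\cdots\Psi(k-1)}{k!\,\alpha^k}
 \int\!\!\int_0^x\sigma e^{-\sigma y}\bigl[1-(1-x+y)^k\bigr]\,dy\,\Pi(dx),
\]
and this limit lies in $(1,\infty)$.
\end{corollary}

\begin{proof}
For Poisson arrivals, \eqref{eq:root} reads $\alpha=c^{-1}\sum_\ell R_\ell\sum_{j=1}^\ell r^j$. Evaluated at $r=1-z/c$, the right side is decreasing in $z$ and equals
\[
 \Bigl(1-\frac zc\Bigr)\left[d+\int\frac{1-(1-zx/c)^c}z\,\Pi(dx)\right].
\]
As $c\to\infty$, this tends to $d+\int z^{-1}(1-e^{-zx})\,\Pi(dx)$, which decreases strictly from $\Psi(1)$ to $d$. Hence $\sigma$ exists and is unique, $c(1-r)\to\sigma$, and $\vartheta\to\alpha\sigma$.

Fix $k$. The contribution of $d$ to \eqref{eq:beta} is $(1-r)dk$, which tends to zero. The remainder is a $\Pi$-integral in which $\ell$ is binomial with parameters $c$ and $x$. Its integrand is at most $c(1-r)x$. By the law of large numbers, the integrand converges to the inner integral in the statement. So $\beta_k$ converges to the double integral.

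The $k$th term of \eqref{eq:erlang} is at most $\vartheta\,\Psi(1)\cdots\Psi(k-1)/(k!\,\alpha^k)$. This is summable in $k$, because $\Psi(k)/k\to d<\alpha$. Dominated convergence completes the proof.
\end{proof}

Thus, when the load exceeds what the individual shocks of rate $d$ can carry, the delay probability stays bounded away from zero as servers are added. For independent servers at a fixed subcritical load it tends to zero.

\section{Conclusion}

The Poisson shock representation does not require Markovian labelled completion rates. Under (C1), it follows from the Markov property of the queue state. Under (C1), (C2) and symmetry, the Markov property of the customer count already determines a homogeneous $M/M_D/c$ law. For associated or Cox shocks and a fully supported rule, that property determines the shocks themselves. Theorem~\ref{thm:hidden} shows that some restriction on the shock process is needed for this last step.

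Our closed form covers homogeneous servers only. We also leave open which rank-shock laws can be realized by shock-driven servers under a given nonuniform rule. Example~\ref{ex:three} shows that this class can exceed the homogeneous $M/M_D/c$ family.

\end{document}
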